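# Graph Neural Networks can Recover the Hidden Features without Node Identifiers and at the Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often applied to graphs whose edges join nodes with similar hidden features. Sato (2023) showed that message-passing GNNs can recover these features from the graph. His network needs random node identifiers, whose number grows with the accuracy, and more than $2n$ layers on $n$ nodes. In this paper, we show that neither is necessary. For $k$-NN graphs and graphs with deterministic or independent connection radii, a deterministic GNN without identifiers almost surely recovers every hidden feature within error $\varepsilon$. Its width is $O(d)$ and its depth is $O(1/(\varepsilon g_n))$, where $d$ is the hidden dimension and $g_n$ is the scale of the radii. The depth is thus proportional to the diameter of the graph, and we prove that this order is optimal. With $d+1$ identifiers, the same width and depth suffice for arbitrary radii of order $g_n$, even adversarial ones. We keep the degree condition of the original theorem, but assume neither convergence of the radii nor regularity of the stationary distribution.

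## 1 Introduction

A message-passing GNN [11] computes node embeddings by repeatedly aggregating the states of neighboring nodes. When the input features are uninformative, everything it learns must come from the edges. Sato [21, Theorem 4.4] proved that the edges can be enough. If nodes are joined when their hidden features are close, a GNN can output those features up to a rigid motion.

That network receives more than the graph, however. It is given $m$ random nodes with one-hot identifiers, and it places every other node at the nearest of them. The marked nodes must therefore cover the feature space, and every node stores their $m\times m$ distance matrix. The network is also deeper than the graph is large. Finally, the analysis rests on an equicontinuity assumption that fails even for a constant connection radius (Section 3.1).

This leads us to ask:

> *Can a narrow GNN recover the hidden features with no identifiers, in about the time a message needs to cross the graph?*

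We show that it can. Table 1 compares the two theorems.

| | Sato [21] | Theorem 4.3 |
|---|---|---|
| Rescaled radii | converge uniformly to a continuous function | bounded above and below |
| Stationary distribution | assumed equicontinuous | no assumption |
| Identifiers $m$ | order $\varepsilon^{-d}\log\frac1{\varepsilon\delta}$ | $0$ for standard radii, $d+1$ in general |
| Width | order $m^2$ | $O(d)$ |
| Depth for fixed $\varepsilon,\delta$ | more than $2n$ | $O(1/g_n)=o(n^{1/(d+2)})$, optimal |
| Success probability | $1-\delta$ | $1$ for standard radii, $1-\delta$ in general |

*Table 1: Resources for error $\varepsilon$ at every node. Standard radii are defined in Section 3.1.*

Our contributions are the following.

- We remove the identifiers. The sampling noise in the graph already breaks its symmetry, and a constant number of layers can detect this (Theorem 4.2).
- We reduce the depth to the order of the diameter at width $O(d)$, and we prove a matching lower bound (Theorems 4.3 and 4.4). The main tool is a bound on the imaginary parts of the spectrum of a non-reversible random walk.
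- We allow the radii of adjacent nodes to differ by arbitrary bounded factors.

## 2 Related Work

### 2.1 Graph Neural Networks and Their Theory

**Expressive power.** Message passing without identifiers is limited by color refinement [19, 25]. Unique or random identifiers lift this limit [1, 17]. Loukas [17] proves lower bounds on depth and width, and Wang et al. [24] discuss tasks that need diameter-scale depth. Our lower bound is a locality argument of this familiar kind.

On Erdős–Rényi graphs, color refinement alone distinguishes all nodes [3]. Verbitsky and Zhukovskii [23] showed that three walk counts do so. We also use walk counts. The proof is different because the edges of a geometric graph are strongly dependent.

**Polynomial filters.** Chebyshev filters are standard in GNNs [8]. They and their relatives accelerate non-symmetric iterations when the spectrum is known to lie in a suitable region [7, 18]. Our task is to prove such a localization for directed geometric graphs, together with resolvent bounds in the maximum norm.

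### 2.2 Feature Recovery

Von Luxburg and Alamgir [16] studied density estimation from unweighted $k$-NN graphs. Hashimoto, Sun and Jaakkola [12] recovered the density and the metric from the stationary distribution, under the assumptions later adopted in [21]. In [13], they used a lazy reweighted walk and estimated distances by logarithms of Laplace-transformed hitting times, in the spirit of Varadhan [22].

We borrow all three ideas. Their consistency results require convergent radii and concern walks of order $g_n^{-2}$ steps, whereas we work with irregular radii and order $g_n^{-1}$ steps. Arias-Castro et al. [2] showed that shortest paths in $k$-NN graphs take shortcuts along the boundary, which is one reason we avoid shortest paths.

We also adapt the ratio normalization of push-sum [15], the entropy method of Benjamini et al. [4], and the coordinate formula of FastMap [10].

## 3 Background and Problem Formulation

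Each node $v\in V=\{v_1,\dots,v_n\}$ has a hidden feature $z_v\in\mathbb R^d$ and a radius $s_v$, which depends on $n$. Only the resulting unweighted directed graph $G_n$ is observed.

### 3.1 Assumptions

**Assumption 1 (Domain).** $\mathcal Z\subset\mathbb R^d$ is compact and convex, with nonempty interior and smooth boundary.

**Assumption 2 (Graph Generation).** The features $z_{v_1},z_{v_2},\dots$ are i.i.d. with density $p$ on $\mathcal Z$. The arc $u\to v$ is present exactly when $|z_u-z_v|<s_u$. In particular, every node has a loop.

**Assumption 3 (Density).** $p$ is positive and $\log p$ is Lipschitz.

**Assumption 4 (Radii).** There are $\Lambda\ge1$ and a deterministic sequence $g_n\to0$ with $ng_n^{d+2}/\log n\to\infty$ such that, almost surely for all large $n$,
$$g_n/\Lambda\le s_v\le\Lambda g_n\qquad(v\in V).$$

These assumptions follow from Assumptions 1–4 of [21], with the growth condition on $g_n$ as in [12]. The radii may depend on the whole sample in any way. We write $g=g_n$ and $k=ng^d$.

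We call the radii **standard** in either of two cases.

- **(S1)** $k$ is an integer, and $s_v$ is the distance from $z_v$ to its $k$-th nearest other point.
- **(S2)** For each large $n$, the pairs $(z_v,s_v)$ are i.i.d. and satisfy the bounds above. This includes deterministic threshold functions $s_v=s_n(z_v)$.

**Remark (The Dropped Assumptions).** Assumption 5 of [21] requires $n$ times the stationary distribution to be uniformly equicontinuous. Take $p$ uniform and $s_v=g$. The stationary distribution is then proportional to the degree, which halves within distance $g$ of the boundary, so the assumption fails. Similarly, $k$-NN radii grow by a factor $2^{1/d}$ across a boundary layer of width $O(g)$, so they have no continuous uniform limit. Our assumptions cover both examples.

### 3.2 Graph Neural Networks

We use the model of [21]. A layer replaces the state $h_v$ by
$$f_{\rm upd}\big(h_v,\ f_{\rm agg}(\{\!\{h_u: u\to v\}\!\})\big).$$
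The depth is the number of layers, and the width is the largest dimension of a state. With $d_v$ the out-degree, the input is
$$x_v=[d_v,n]^\top.\tag{1}$$
A network *with $m$ identifiers* also receives the indicators of $v=v_1,\dots,v=v_m$.

We call a GNN **elementary** if it aggregates by sums and maxima, and its message and update functions use only arithmetic, powers, logarithms and comparisons. All our constructions are elementary. They do not save width by packing lists into the digits of a real number. As in [21], their scalar weights may depend on $n$ and on the model, but not on the sample.

For outputs $\hat z_v$, we measure the error by
$$\operatorname{err}(\hat Z,Z)=\min_{\mathcal T}\max_v|\hat z_v-\mathcal Tz_v|,$$
where $\mathcal T$ ranges over the isometries of $\mathbb R^d$. The loss $d_G$ of [21] replaces the maximum by the mean square, so $d_G\le\operatorname{err}^2$.

### 3.3 Why Is Fast Anonymous Recovery Challenging?

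The first difficulty is symmetry. If $p$ is uniform on a ball, no property of the population distinguishes two points at the same distance from the center. The network must choose a coordinate frame from fluctuations that vanish in the limit.

The second is speed. A random walk needs order $g^{-2}$ steps to mix. Chebyshev acceleration reduces this to $g^{-1}$ for reversible walks. Our walk is not reversible, and Chebyshev polynomials grow exponentially away from the real axis.

The third is irregularity. With arbitrary radii, the stationary distribution can vary by constant factors between nearby nodes, so its value at a node does not give the density there. Near the boundary, the degree also underestimates the radius.

## 4 Main Results

The results of this section fit together as follows.

- In Section 4.1, we estimate the density at depth $O(1/g)$.
- In Section 4.2, we distinguish distant nodes at constant depth.
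- In Section 4.3, we combine the two to recover the features.
- In Section 4.4, we show that the order of the depth is optimal.

Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal Z,p,\Lambda$ and may change from line to line.

### 4.1 Graph Neural Networks can Recover the Density before the Walk Mixes

**Theorem 4.1.** *Under Assumptions 1–4, for every $\varepsilon\in(0,1/2)$ there are elementary GNNs with input (1), constant width and depth at most $Cg_n^{-1}\log(1/\varepsilon)$ whose outputs $\hat p_v$ satisfy*
$$\Pr\Big[\max_v|\hat p_v-p(z_v)|\le\varepsilon\ \text{ for all large }n\Big]=1.$$

*Proof sketch.* We slow the walk down at nodes of large degree, so that the covariance of a step no longer depends on the radius to leading order. An eigenvalue $\zeta$ of the resulting Laplacian satisfies
$$|\operatorname{Im}\zeta|\le C(|\zeta|^{3/2}+g|\zeta|^{1/2}).$$
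This is close enough to the real axis for a damped Chebyshev filter to compute the stationary distribution. Dividing by the result of a short walk then cancels the local irregularities. Appendix B gives the full proof. ∎

### 4.2 Graph Neural Networks can Break the Symmetry by Themselves

**Theorem 4.2.** *Suppose that Assumptions 1–4 hold and the radii are standard. There are constant lengths $\ell_1,\dots,\ell_{5(d+2)}$ with the following property. Let $\sigma_j(v)$ be the number of walks of length $\ell_j$ that end at $v$. Almost surely, for all large $n$ and all nodes $u,v$,*
$$\sigma(u)=\sigma(v)\quad\Longrightarrow\quad|z_u-z_v|\le Cg_n.$$

*Proof sketch.* Each count sees a region that the shorter walks do not see. The number of points in that region fluctuates by order $\sqrt k$, but only $O(\log n)$ of its values are compatible with a given count. Repeating this makes collisions rare enough for a union bound. Appendix C gives the full proof. ∎

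The vector $\sigma(v)$ is obtained by repeatedly summing the constant feature $1$ over in-neighbors. Nearby nodes may share it, which will do no harm.

### 4.3 Graph Neural Networks can Recover the Hidden Features without Identifiers

**Theorem 4.3 (Main).** *Suppose that Assumptions 1–4 hold, and let $\varepsilon\in(0,1)$.*

*(a) If the radii are standard, there are deterministic elementary GNNs with input (1) only, width $O(d)$ and depth at most $C/(\varepsilon g_n)$ such that*
$$\Pr\big[\operatorname{err}(\hat Z,Z)\le\varepsilon\ \text{ for all large }n\big]=1.$$

*(b) For arbitrary radii and every $\delta>0$, there are elementary GNNs with $d+1$ identifiers, width $O(d)$ and depth at most $C_\delta/(\varepsilon g_n)$ for which this probability is at least $1-\delta$.*

*(c) In both settings, if $L_ng_n\to\infty$, then width $O(d)$ and depth at most $L_n$ suffice for $\operatorname{err}(\hat Z,Z)\to0$ almost surely.*

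*Proof sketch.* From a landmark we run a walk that is killed at a rate of order $\varepsilon^2$, tuned by the estimated density. The logarithm of the mass arriving at a node gives its distance from the landmark, and only $O(1/(\varepsilon g))$ steps matter. Distances from $d+1$ landmarks determine the coordinates. In (a), the network elects the landmarks and resolves ties by $\sigma$. Appendix D gives the full proof. ∎

Part (b) gives the conclusion of [21, Theorem 4.4] with $m=d+1$ for every $\varepsilon$ and $\delta$. Part (a) gives it with $m=0$ and probability one. As in [21, Theorem 4.5], the network repeats a number of layer types that does not grow with $n$.

### 4.4 Shallower Graph Neural Networks cannot Recover the Hidden Features

**Theorem 4.4.** *Under Assumptions 1–4, let $p$ be uniform, and let the radii be $s_v=g_n$ or as in (S1). There are $c,\varepsilon_0>0$ such that all GNNs of depth at most $c/g_n$ satisfy*
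$$\Pr[d_G(\hat Z,Z)<\varepsilon_0]\le\tfrac12+o(1).$$
*This holds for arbitrary widths and layer functions, and with any extra inputs that are independent of the hidden features, including unique identifiers.*

*Proof sketch.* Reflecting the points inside a fixed ball preserves their law and changes many distances. Nodes away from the surface of the ball cannot notice it. Appendix E gives the full proof. ∎

## 5 Conclusion

For standard geometric graphs, message passing recovers the hidden features from the degree and the graph size alone, with a width that depends only on the dimension. At any sufficiently small fixed error, the depth required in the worst case is $\Theta(1/g_n)$. With $d+1$ identifiers, the same holds for all radii of order $g_n$.

## Appendix A. Estimates for the Random Walk

### A.1 Regular samples

Consider the sets $S$ that are intersections of at most three balls, complements of balls, or half-spaces. A point configuration is **regular** if the number $N(S)$ of points in every such set satisfies
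$$|N(S)-np(S)|\le C_0\big(\sqrt{np(S)\log n}+\log n\big).$$
This class has finite VC dimension. By the relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1], a sample is regular with probability $1-O(n^{-2})$ for a suitable $C_0=C_0(d)$. Hence it is almost surely regular for all large $n$.

In Appendices A, B and D we fix a regular sample and radii in $[g/\Lambda,\Lambda g]$, and argue deterministically for large $n$. All $o(1)$ terms are uniform over these choices. We identify nodes with their positions and write $p_u=p(z_u)$, and similarly for other functions.

Let $\rho$ be the distance to $\partial\mathcal Z$. Near the boundary, $\rho$ is smooth and $\nu=\nabla\rho$ is the inward normal. The boundary layer is $\Gamma=\{u:\rho(z_u)<\Lambda g\}$.

For any fixed $c>0$, a ball of radius $r\in[cg,\operatorname{diam}\mathcal Z]$ centered in $\mathcal Z$ contains $\asymp nr^d$ nodes. Thus $d_u\asymp k$, and the radii (S1) are of order $g$. By covering, $|\Gamma\cap B(y,2r)|\le Cngr^{d-1}$ for $r\ge g$.

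Let $P(u,v)=1/d_u$ for $u\to v$, and let $\omega_d$ be the volume of the unit ball. Define
$$w_u=w_0(k/d_u)^{2/d},\qquad L=\operatorname{diag}(w)(I-P),\qquad Q=I-L,\qquad a(x)=\frac{w_0(\omega_dp(x))^{-2/d}}{2(d+2)}.$$
The constant $w_0$ is chosen so that $c\le w_u\le1/4$. Passing through balls of radius $g/(5\Lambda)$ equally spaced along a segment gives
$$Q^j(u,v)\ge c^j/k\qquad\text{if }j\ge\max(1,\,2\Lambda|z_u-z_v|/g).\tag{2}$$
So the graph has diameter $O(1/g)$, and $Q$ has a unique stationary distribution $\pi$.

Fix a smooth $\tilde\rho\ge0$ on $\mathcal Z$ that equals $\rho$ near the boundary, and put $b=(\tilde\rho^2+g^2)^{1/2}$. Both $b$ and $\nabla b$ are bounded by $C$.

**Lemma A.1.** *Let $\xi$ be the displacement in one step of $Q$ from $u$.*

*(i) If $u\notin\Gamma$, then $\mathbb E\xi=2g^2a_u\gamma_u+o(g^2)$ and $\mathbb E\xi\xi^\top=2g^2a_uI+O(g^3)$. Here $\gamma_u$ is the average of $\nabla\log p$ under a probability density on $B(z_u,s_u)$ bounded by $Cg^{-d}$.*

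*(ii) If $u\in\Gamma$, then $\mathbb E\xi=t_u\nu(z_u)+O(g^2)$ with $0\le t_u\le Cg$, and $\mathbb E\xi\xi^\top\succeq cg^2I$.*

*(iii) $Qb-b\ge cg\mathbf 1_\Gamma-Cg^2$.*

*Proof.* Counts in the intersections of $B(z_u,s_u)$ with half-spaces have error $O(\sqrt{k\log n})=o(gk)$. Integrate over parallel half-spaces and polarize. The first and second moments of a $P$-step then agree with those of $p$ conditioned on the ball, up to $o(g^2)$ and $o(g^3)$ respectively.

For (i), we have $d_u=n\omega_dp_us_u^d(1+O(g))$, so $w_us_u^2/(d+2)=2g^2a_u(1+O(g))$. This gives the second moment. The first follows from
$$\int_{|y|<s}y\,p(z+y)\,dy=\int_{|y|<s}\tfrac12(s^2-|y|^2)\nabla p(z+y)\,dy,$$
where the weight on the right has integral $\omega_ds^{d+2}/(d+2)$.

For (ii), replace $p$ by $p_u$, and replace $\mathcal Z$ by its tangent half-space at the boundary point nearest to $z_u$. This changes the conditional law by $O(g)$ in total variation. The truncated ball contains a half-ball, and its centroid is displaced along the inward normal.

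For (iii), parts (i) and (ii) give $Q\tilde\rho-\tilde\rho\ge-Cg^2$. On $\Gamma$, the mean squared increment of $\tilde\rho$ is at least $cg^2$. The function $(t^2+g^2)^{1/2}$ is convex with slope in $[0,1]$ for $t\ge0$, and its second derivative is at least $c/g$ on $[0,2\Lambda g]$. Taylor's formula concludes. ∎

### A.2 Local averages

Fix a small dyadic number $r_0$. For $y$ near the boundary, let $y^*=y-2\rho(y)\nu(y)$. For a smooth function $\phi$ of $|x|^2$ supported in the unit ball, and for $r\le r_0$, set
$$\kappa_r^\phi(x,y)=r^{-d}\Big[\phi\Big(\frac{x-y}r\Big)+\phi\Big(\frac{x-y^*}r\Big)\Big].$$
The second term vanishes on $\mathcal Z$ if $\rho(y)>r$, and we omit it when $y^*$ is undefined. By convexity, $|x-y^*|\ge|x-y|$ for $x\in\mathcal Z$, so the kernel vanishes when $|x-y|>r$. Put $e_r=g/r+r$.

**Lemma A.2.** *For $\Lambda g\le r\le r_0$ and $x,y\in\mathcal Z$, with constants that also depend on $\phi$,*
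$$|\kappa_r^\phi(x,y)-\kappa_r^\phi(y,x)|\le Cr^{1-d},\qquad\int_{\mathcal Z}\kappa_r^\phi(x,y)\,dx=\int\phi+O(r),\tag{3}$$
$$\Big|\big(L\kappa_r^\phi(\cdot,y)\big)_u+\frac{g^2}{r^2}a_u\kappa_r^{\Delta\phi}(z_u,y)\Big|\le C\frac{g^2e_r}{r^{d+2}}\Big(1+\frac rg\mathbf 1_\Gamma(u)\Big)\mathbf 1_{|z_u-y|\le2r}.\tag{4}$$

*Proof.* Whenever a reflected term is nonzero, both $|x-y^*|^2$ and $|y-x^*|^2$ equal $|x-y|^2+4\rho(x)\rho(y)+O(r^3)$. This gives the first bound in (3). The integral over the tangent half-space at the boundary point nearest to $y$ is exactly $\int\phi$. Within $B(y,r)$, that half-space differs from $\mathcal Z$ by volume $O(r^{d+1})$. This gives the second bound.

The $j$-th derivatives of the kernel in $x$ are $O(r^{-d-j})$. For $u\notin\Gamma$, (4) follows from Taylor's formula and Lemma A.1(i).

Now let $u\in\Gamma\cap B(y,2r)$. The kernel is even across the tangent hyperplane just used. The point $z_u$ is within $C(g+r^2)$ of this hyperplane, and $|\nu(z_u)-\nu(y)|\le Cr$. Therefore
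$$|\nu(z_u)\cdot\nabla_x\kappa_r^\phi(z_u,y)|\le Cr^{-d}(g/r^2+1).$$
By Lemma A.1(ii), the left side of (4) is at most $Cr^{-d}(g^2/r^2+g)$, as required. ∎

Fix a smooth, radially nonincreasing probability density $\psi$ that is supported in the unit ball and constant on $B(0,1/2)$. Write $\kappa_r=\kappa_r^\psi$. For a complex measure $\mu$ on $V$, regarded as a row vector, let
$$M_\mu(y,r)=\sum_u\mu_ua_u\kappa_r(z_u,y).$$
The radial function $\psi-2^d\psi(2\,\cdot)$ has integral zero. Solving the radial equation shows that it equals $\Delta\phi$ for some $\phi$ as above. Then $\kappa_r^{\Delta\phi}=\kappa_r-\kappa_{r/2}$. Summing (4) against $\mu$ gives, with $B=B(y,2r)$,
$$|M_\mu(y,r)-M_\mu(y,r/2)|\le C\frac{r^2}{g^2}\,n\|\mu L\|_\infty+\frac{Ce_r}{r^d}\Big(|\mu|(B)+\frac rg|\mu|(B\cap\Gamma)\Big).\tag{5}$$
Summing over scales, we obtain for dyadic $\Lambda g\le r\le r'\le r_0$
$$|M_\mu(y,r)-M_\mu(y,r')|\le C(r'/g)^2\,n\|\mu L\|_\infty+C(g/r+r')\,n\|\mu\|_\infty.\tag{6}$$

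For a fixed integer $K\ge\Lambda$, let $r_K$ be the dyadic number in $[Kg,2Kg)$. Put $c_*=(\int p^2/a)^{-1}$.

**Lemma A.3.** *We have $c\le n\pi_v\le C$ for all $v$. Moreover, for each fixed $K$ and large $n$,*
$$\sup_y|M_\pi(y,r_K)-c_*p(y)^2|\le C/K.\tag{7}$$

*Proof.* **Upper bound.** Suppose that $B(y,2r)$ meets $\Gamma$. Take a cutoff $0\le\chi\le1$ that equals $1$ on $B(y,2r)$, is supported in $B(y,3r)$, and has $j$-th derivatives $O(r^{-j})$. Then
$$Q(\chi b)-\chi b=\chi(Qb-b)+b(Q\chi-\chi)+O(g^2/r),$$
and all terms vanish outside $B(y,4r)$. In this ball, off $\Gamma$ we have $b\le Cr$ and $|Q\chi-\chi|\le Cg^2/r^2$. On $\Gamma$ we have $b\le Cg$ and $|Q\chi-\chi|\le Cg/r$. Integrating against $\pi$ and using Lemma A.1(iii) gives
$$\pi(\Gamma\cap B(y,2r))\le C(g/r)\,\pi(B(y,4r)).$$

Let $S(r)=\sup_yM_\pi(y,r)$. By covering, $\pi(B(y,4r))\le Cr^dS(r)$. Hence (5) gives $S(r/2)\le(1+Ce_r)S(r)$. The sum of $e_r$ over dyadic $r\in[\Lambda g,r_0]$ is bounded, and $S(r_0)\le C$. It follows that $\pi(B(y,\Lambda g))\le Cg^d$. Stationarity reads
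$$\pi_vw_v=\sum_u\pi_uw_uP(u,v),\tag{8}$$
so $\pi_v\le Cg^d/k=C/n$.

**Weak limit.** Along any sequence of regular samples and admissible radii, every weak limit point of $\sum_u\pi_ua_u\delta_{z_u}$ now has a bounded density $\varpi$. Let $\varphi$ be smooth with $\partial_\nu\varphi=0$ on the boundary. On $\Gamma$ we have $L\varphi=O(g^2)$, and $\pi(\Gamma)=O(g)$. Off $\Gamma$,
$$-g^{-2}(L\varphi)_u=a_u(\Delta\varphi+2\gamma_u\cdot\nabla\varphi)(z_u)+o(1).$$
For any continuous vector field $X$, the bound $\pi_u\le C/n$ gives
$$\sum_{u\notin\Gamma}\pi_u|\gamma_u-X(z_u)|\le C\|\nabla\log p-X\|_{L^1}+o(1).$$
We may therefore pass to the limit in $\pi L\varphi=0$:
$$\int\varpi\,(\Delta\varphi+2\nabla\log p\cdot\nabla\varphi)=0.\tag{9}$$

The Neumann eigenfunctions of a smooth domain are smooth up to the boundary [6]. Expanding in them extends (9) to the domain of the Neumann Laplacian.

Let $h=\varpi/p^2-c'$, with $c'$ chosen so that $\int p^2h=0$. By the Lax–Milgram theorem, $\operatorname{div}(p^2\nabla\varphi)=p^2h$ has a weak Neumann solution. Since $p$ is Lipschitz, $\varphi$ is also a weak Neumann solution of $\Delta\varphi=h-2\nabla\log p\cdot\nabla\varphi\in L^2$. Thus (9) applies, and $\int p^2h^2=\int\varpi h=0$. Since $\int\varpi/a=1$, we conclude that $\varpi=c_*p^2$.

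For fixed dyadic $r'$, weak convergence and (3) give $M_\pi(y,r')=c_*p(y)^2+O(r')+o(1)$, uniformly in $y$. Choose $r'\le1/K$ and apply (6) to obtain (7).

**Lower bound.** For one large constant $K$, (7) gives $\pi(B(z_v,2Kg))\ge cg^d$. Apply (2) to $\pi=\pi Q^j$ with a constant $j$. ∎

### A.3 Energy and smoothing

Write $\pi(f)=\sum_u\pi_uf_u$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Let $A$ be the adjoint of $L$ in this space. The measure $\mu_u=\pi_uf_u$, which we denote by $\pi f$, satisfies $(\mu L)_u=\pi_u(Af)_u$. Define
$$\mathcal E(f)=\operatorname{Re}\langle Af,f\rangle_\pi=\tfrac12\sum_{u,v}\pi_uQ(u,v)|f_u-f_v|^2.$$

**Lemma A.4.** *For $\Lambda g\le r\le r_0$,*
$$g^2\|f-\pi(f)\|^2\le C\mathcal E(f),\tag{10}$$
$$r^{-d}\sum_{|z_u-z_v|\le r}\pi_u\pi_v|f_u-f_v|^2\le C(r/g)^2\mathcal E(f),\tag{11}$$
$$\|f\mathbf 1_\Gamma\|^2\le C(g/r)\big(\|f\|^2+(r/g)^2\mathcal E(f)\big).\tag{12}$$

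*Proof.* Put $h=g/(3\Lambda)$. For $x\in\mathcal Z$, let $F(x)$ be the average of the values $f_v$ with weights proportional to $\psi((x-z_v)/h)$. If $|x-z_u|\le h$, every contributing node is an out-neighbor of $u$. So
$$|F(x)-f_u|^2+g^2|\nabla F(x)|^2\le\frac Ck\sum_{v:\,u\to v}|f_v-f_u|^2.$$
Draw $u$ from $\pi$, and then draw $x$ uniformly from $B(z_u,h)\cap\mathcal Z$. By Lemma A.3, the density of $x$ is $\asymp1$. Hence
$$\mathbb E|F(x)-f_u|^2+g^2\int|\nabla F|^2\le C\mathcal E(f),\qquad\int|F|^2\le C\|f\|^2.$$

It remains to apply three inequalities to $F$. The Poincaré inequality [9] gives (10). Integration along segments gives
$$\iint_{|x-y|\le3r}|F(x)-F(y)|^2\le Cr^{d+2}\int|\nabla F|^2,$$
and hence (11). Integration along normals gives
$$\int_{\rho<2\Lambda g}|F|^2\le Cg\Big(r^{-1}\int|F|^2+r\int|\nabla F|^2\Big),$$
and hence (12). ∎

For a node $v$ and $J=K^5$, define the functions
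$$h_v^0(u)=\frac{w_uP(u,v)}{w_v\pi_v},\qquad h_v^j=Q^jh_v^0,\qquad h_v=\frac1J\sum_{j<J}h_v^j.$$
By (8), they are probability densities with respect to $\pi$. The function $h_v^j$ is supported in $B(z_v,(j+1)\Lambda g)$.

**Lemma A.5.** *Let $\tilde f_u=M_{\pi f}(z_u,r_K)/(c_*p_u^2)$. For fixed $K$ and large $n$, all $f$ and $v$ satisfy*
$$|\pi(h_vf)-f_v|\le CJ\|Af\|_\infty,\qquad|\pi(h_vf)-\pi(h_v\tilde f)|\le(C/K)\|f\|_\infty.$$

*Proof.* The first bound follows from the identities
$$\pi(h_v^0f)=f_v-(Af)_v/w_v,\qquad\pi\big((h_v^j-h_v^{j+1})f\big)=\pi(h_v^jAf).$$

For the second, let $\operatorname{Ent}h=\pi(h\log h)$. The inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ and the bound $Q(u,u)\ge3/4$ give
$$\operatorname{Ent}h-\operatorname{Ent}Qh\ge\sum_u\pi_u\operatorname{Var}_{Q(u,\cdot)}(\sqrt h)\ge\mathcal E(\sqrt h).$$
Since $h_v^0\le Cg^{-d}$, we have $\operatorname{Ent}h_v^0\le\log(Cg^{-d})$. The support bound gives $\operatorname{Ent}h_v^J\ge-\log(C(Jg)^d)$. Therefore
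$$\sum_{j<J}\mathcal E\Big(\sqrt{h_v^j}\Big)\le C\log(2J).\tag{13}$$

For any density $h$ with respect to $\pi$,
$$\pi(h\tilde f)=\sum_{u,u'}\pi_u\pi_{u'}\,h(u')f_u\,\frac{a_u\kappa_{r_K}(z_u,z_{u'})}{c_*p_{u'}^2}.$$
Replace $h(u')$ by $h(u)$. Factoring the difference as a difference of squares, and using Cauchy–Schwarz and (11), bounds the change by $CK\,\mathcal E(\sqrt h)^{1/2}\|f\|_\infty$. After the replacement, the coefficient of $\pi_uh(u)f_u$ is $1+O(1/K)$, by (3) and (7).

Now average over $h=h_v^j$. By (13), the total error is at most
$$C\big(1/K+K\sqrt{\log(2J)/J}\big)\|f\|_\infty\le(C/K)\|f\|_\infty.\qquad∎$$

**Lemma A.6.** *For $Cg\le r\le c$ and every $f$,*
$$\|f\|_\infty\le Cr^{-d/2}\|f\|+C(r/g)^2\|Af\|_\infty.$$

*Proof.* We may take $r$ dyadic. Cauchy–Schwarz gives $|M_{\pi f}(y,r)|\le Cr^{-d/2}\|f\|$. If $r\ge r_K$, Lemma A.5 and (6) then give
$$\|f\|_\infty\le C(1/K+r)\|f\|_\infty+Cr^{-d/2}\|f\|+C\big(K^5+(r/g)^2\big)\|Af\|_\infty,$$
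with $C$ independent of $K$. For a large constant $K$ and small $r$, the first term is absorbed into the left side. ∎

## Appendix B. Proof of Theorem 4.1

We first show that the spectrum of $A$ is nearly real.

**Lemma B.1.** *There are $c_2,C_2>0$ with the following property. If $C_2g^2\le|\zeta|\le c_2$ and $|\operatorname{Im}\zeta|\ge C_2(|\zeta|^{3/2}+g|\zeta|^{1/2})$, then every $f$ satisfies*
$$\|f\|\le C\,\|(A-\zeta)f\|/|\operatorname{Im}\zeta|.$$

*Proof.* Normalize $\|f\|=1$ and put $h=(A-\zeta)f$. The claim is immediate if $\|h\|>|\zeta|$, so assume otherwise. Then $\mathcal E(f)\le2|\zeta|$.

Let $r=c'g|\zeta|^{-1/2}$, where $c'$ is a small constant fixed below. Then $(r/g)^2\mathcal E(f)\le2c'^2$. Once $c'$ is fixed, a small $c_2$ and a large $C_2$ ensure $\Lambda g\le r\le r_0$.

We test the equation against
$$\varphi(x)=\sum_v\pi_v\bar f_va_v\kappa_r(x,z_v),$$
which gives
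$$\pi(f\,L\varphi)=\zeta\,\pi(f\varphi)+\pi(h\varphi).\tag{14}$$
The kernel $r^{-d}\mathbf 1_{|z_u-z_v|\le2r}$ has bounded row and column sums under $\pi$, so it acts boundedly on $L^2(\pi)$. In particular, $\|\varphi\|\le C$.

Consider $\pi(f\varphi)=\sum_{u,v}\pi_u\pi_vf_u\bar f_va_v\kappa_r(z_u,z_v)$. Replacing $f_u$ by $f_v$ gives a real number that is at least $c$. By (11), the replacement costs at most $Cc'$. These two constants do not depend on $c'$, so we can fix $c'$ such that $\operatorname{Re}\pi(f\varphi)\ge c$. By (3) and the Lipschitz continuity of $a$, the real kernel $a_v\kappa_r(z_u,z_v)$ is symmetric up to $O(r^{1-d})$. Hence $|\operatorname{Im}\pi(f\varphi)|\le Cr$.

By (4),
$$\pi(f\,L\varphi)=-\frac{g^2}{r^2}\sum_{u,v}\pi_u\pi_vf_u\bar f_v\,a_ua_v\,\kappa_r^{\Delta\psi}(z_u,z_v)+\text{remainder}.$$
By (3), the first term has imaginary part $O(g^2/r)$. For the boundary part of the remainder, use Cauchy–Schwarz, the bound $\pi(\Gamma\cap B(y,2r))\le Cgr^{d-1}$, and (12):
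$$r^{-d}\sum_{u\in\Gamma,\ |z_u-z_v|\le2r}\pi_u\pi_v|f_u||f_v|\le C\|f\mathbf 1_\Gamma\|\,(g/r)^{1/2}\le Cg/r.$$
So the whole remainder is $O(g^2e_r/r^2)=O(g^3/r^3+g^2/r)$.

Taking imaginary parts in (14) now gives
$$c|\operatorname{Im}\zeta|\le C\big(|\zeta|r+g^3/r^3+g^2/r+\|h\|\big)\le C\big(|\zeta|^{3/2}+g|\zeta|^{1/2}+\|h\|\big).$$
For large $C_2$, the first two terms on the right are absorbed. ∎

From now on, we restrict $A$ to the invariant subspace $\{f:\pi(f)=0\}$. By (10), $\mathcal E(f)\ge2c_1g^2\|f\|^2$ there for some $c_1>0$. For a large constant $H$, let
$$\Omega=\Big\{\alpha+i\beta:\ c_1g^2\le\alpha\le\tfrac34,\quad|\beta|\le\min\big(H(\alpha^{3/2}+g\alpha^{1/2}),\ \alpha^{1/2}\big)\Big\}.$$

**Lemma B.2.** *The spectrum of $A$ lies in the interior of $\Omega$. For $\zeta\in\partial\Omega$,*
$$\|(A-\zeta)^{-1}\|_{\infty\to\infty}\le Cg^{-2}(|\zeta|/g^2)^{d/4}.$$

*Proof.* Suppose that $\zeta=\alpha+i\beta$ satisfies
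$$\alpha\ge c_1g^2,\qquad H(\alpha^{3/2}+g\alpha^{1/2})\le|\beta|\le\alpha^{1/2}.\tag{15}$$
Then $\alpha\le1/H$ and $H\sqrt{c_1}\,g^2\le|\beta|\le|\zeta|\le2H^{-1/2}$. Moreover,
$$\frac{|\zeta|^{3/2}+g|\zeta|^{1/2}}{|\beta|}\le\frac2H+2|\beta|^{1/2}+\frac g{|\beta|^{1/2}}\le CH^{-1/4}.$$
For large $H$, Lemma B.1 applies and bounds the $L^2$ resolvent by $Cg^{-2}$. The spectral gap gives the same bound on the line $\alpha=c_1g^2$.

The matrix $I/4-A$ is the adjoint of $Q-3I/4$. It is nonnegative with row sums $1/4$. Every eigenvalue therefore satisfies $|\zeta-1/4|\le1/4$, which implies $\alpha\le1/2$ and $\beta^2\le\alpha/2$. It also satisfies $\alpha\ge2c_1g^2$ and violates (15). So it is interior to $\Omega$.

Let $\zeta\in\partial\Omega$ satisfy (15) or $\alpha=c_1g^2$, and let $(A-\zeta)f=h$. Apply Lemma A.6 with $r=c''g|\zeta|^{-1/2}$, using $\|Af\|_\infty\le|\zeta|\|f\|_\infty+\|h\|_\infty$. We first choose $c''$ small, so that $r\le c$ and the term in $\|f\|_\infty$ is absorbed. We then choose $H$ large, so that $r\ge Cg$. This gives
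$$\|f\|_\infty\le C(|\zeta|/g^2)^{d/4}\|f\|+C|\zeta|^{-1}\|h\|_\infty,$$
which proves the bound at these points.

On the rest of $\partial\Omega$, either $\alpha=3/4$ or $\beta^2=\alpha\ge1/(2H)$. There $|\zeta-1/4|\ge1/4+c$, and a Neumann series bounds the resolvent by $C$. ∎

Let $U_{N-1}$ be the Chebyshev polynomial defined by $U_{N-1}(\cos t)=\sin(Nt)/\sin t$ [20]. Our filter is
$$q(\zeta)=(1-\zeta)^{BN}\,U_{N-1}(1-\zeta)/N,\qquad N=\lceil c_3/g\rceil.$$
Note that $q(0)=1$.

**Lemma B.3.** *For a small constant $c_3$ and a large integer constant $B$, every integer $R\ge d+8$ satisfies*
$$\|q(A)^R\|_{\infty\to\infty}\le Ce^{-cR}.$$

*Proof.* We first show that
$$|q(\zeta)|\le(1+cN^2|\zeta|)^{-1/4}\qquad(\zeta\in\Omega).\tag{16}$$
On $\Omega$ we have $\alpha\ge c|\zeta|$ and $|1-\zeta|^2\le1-\alpha/4$. Hence $|1-\zeta|\le e^{-c|\zeta|}$.

If $N^2|\zeta|\le c_4$ for a small constant $c_4$, then (16) follows from
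$$U_{N-1}(1-\zeta)/N=1-(N^2-1)\zeta/3+O(N^4|\zeta|^2).$$

Otherwise put $t=2\arcsin\sqrt{\zeta/2}$, so that $\cos t=1-\zeta$. On $\Omega$,
$$t=\sqrt{2\zeta}\,(1+O(|\zeta|)),\qquad|t|\asymp|\zeta|^{1/2},\qquad|t/\sin t|\le e^{C|\zeta|}.$$
Also $|\operatorname{Im}\sqrt\zeta|\le|\beta|/(2\sqrt\alpha)\le H(\alpha+g)/2$. So $y=Nt$ satisfies
$$|y|\ge y_0,\qquad|\operatorname{Im}y|\le C(N|\zeta|+c_3),$$
where $y_0>0$ and $C$ do not depend on $c_3$ or $B$.

For $|y|\ge y_0$ we have
$$|\sin y/y|\le e^{C|\operatorname{Im}y|}/(1+c|y|).$$
For $|y|\ge2$, this follows from $|\sin y|\le e^{|\operatorname{Im}y|}$. On the remaining compact annulus, it holds because $|\sin y/y|$ is Lipschitz and is strictly less than $1$ at real points.

Choose $c_3$ so that the resulting factor $e^{Cc_3}$ is at most $(1+cy_0)^{1/2}$. Choose $B$ so that $|1-\zeta|^{BN}$ cancels the factor $e^{CN|\zeta|}$. Then $|q(\zeta)|\le(1+c|y|)^{-1/2}$, which proves (16).

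Finally, write $q(A)^R$ as a Cauchy integral over $\partial\Omega$. This contour consists of two vertical segments and two monotone graphs, so its part in $\{|\zeta|\le s\}$ has length $O(s)$. Split it into pieces with $|\zeta|\asymp2^ig^2$. Lemma B.2 and (16) give
$$\|q(A)^R\|_{\infty\to\infty}\le C\sum_{i\ge0}2^{i(1+d/4)}(1+c2^i)^{-R/4}\le Ce^{-cR}.\qquad∎$$

**Proof of Theorem 4.1.** One sum layer computes
$$(\mu Q)_v=(1-w_v)\mu_v+\sum_{u\to v}\mu_uw_u/d_u,$$
and $w_v$ is a function of the input. The Chebyshev recurrence $\mu_{t+1}=2\mu_tQ-\mu_{t-1}$ needs two registers. Starting from the all-ones row vector $\mathbf 1$, a network of constant width and depth $O(R/g+J)$ therefore computes
$$X=\mathbf 1\,q(L)^R,\qquad Y_v=\frac1{Jw_v}\sum_{j<J}\big(\mathbf 1\,Q^j\operatorname{diag}(w)P\big)_v.$$

Let $f=1/(n\pi)$. It is bounded and has $\pi(f)=1$. By Lemma B.3 applied to $f-1$,
$$X_v=n\pi_v\big(1+O(e^{-cR})\big).$$

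By definition, $Y_v=n\pi_v\,\pi(h_vf)$. The measure $\pi f$ is uniform. Regularity, applied to the level sets of $\psi$, and (3) give $M_{\pi f}(y,r_K)=a(y)p(y)+o(1)$. Since $h_v$ is supported within $o(1)$ of $z_v$, Lemma A.5 gives
$$Y_v=n\pi_v\Big(\frac{a_v}{c_*p_v}+O(1/K)\Big).$$

The irregular factor $n\pi_v$ cancels in $X_v/Y_v$. Since $p/a$ is a constant multiple of $p^{(d+2)/d}$, a constant multiple of $(X_v/Y_v)^{d/(d+2)}$ equals $p_v+O(1/K+e^{-cR})$. Take $K\asymp1/\varepsilon$ and $R\asymp\log(1/\varepsilon)$. Then $J\le1/g$ for large $n$, which gives the stated depth. ∎

## Appendix C. Proof of Theorem 4.2

Put $J_0=5(d+2)$ and $\ell_j=\ell^j$ for $0\le j\le J_0$, where $\ell$ is a large integer constant. We enlarge $\Lambda$ if necessary.

Replace the sample by a Poisson process of intensity $np$, with the radii as marks in case (S2). Add two nodes at $x$ and $y$, where $|x-y|>2(\ell_{J_0}+1)\Lambda g$. We claim that
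$$\Pr[\text{the configuration is regular and }\sigma(x)=\sigma(y)]\le(C\log n/\sqrt k)^{J_0}.\tag{17}$$

This implies the theorem. Since $k\ge n^{2/(d+2)}$, the right side is at most $n^{-5+o(1)}$. Summing over pairs by the Mecke formula [14] costs a factor $n^2$. Conditioning on exactly $n$ points costs $O(\sqrt n)$. The result is summable, and the Borel–Cantelli lemma applies.

Let $B_j=B(x,(\ell_j+1)\Lambda g)$. Among regular configurations, $\sigma_j(x)$ depends only on the nodes in $B_j$. We will construct deterministic regions $O_j\subset\mathcal Z\cap(B_j\setminus B_{j-1})$ of volume $\asymp g^d$ with the following property.

> **(∗)** Suppose that two regular configurations agree in $B_j$, except that the second has at least $C\log n$ additional nodes in $O_j$. Then their values of $\sigma_j(x)$ differ.

Given these regions, generate the nodes in $O_j$ as the first $N_j$ terms of an i.i.d. sequence. Condition on all the sequences and on the nodes outside the regions. The counts $N_j$ remain independent Poisson variables with means $\asymp k$. So each count vector has probability at most $(C/\sqrt k)^{J_0}$.

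All count vectors that realize the event in (17) give the same $\sigma(y)$, and hence the same $\sigma(x)$. By (∗), two of them that agree before coordinate $j$ differ by less than $C\log n$ in coordinate $j$. There are thus at most $(C\log n)^{J_0}$ of them, which proves (17).

**Case (S2).** Let $O_j$ be the part in $\mathcal Z$ of a ball of radius $g$, centered at a point of $\mathcal Z$ at distance $\ell_jg/(4\Lambda)$ from $x$. For large $\ell$, it lies in $B_j\setminus B_{j-1}$. Adding nodes destroys no arc. By (2), each added node starts a walk of length $\ell_j$ to $x$. So $\sigma_j(x)$ strictly increases.

**Case (S1).** Put $s=g(\omega_dp(x))^{-1/d}$. All points below lie within $O(g)$ of $x$. By regularity, every node there has radius at least $(1-o(1))s$. Its radius is $(1+o(1))s$ if the ball of radius $1.01s$ around it lies in $\mathcal Z$.

Since the boundary is smooth, $x$ lies on the surface of a ball of fixed radius contained in $\mathcal Z$. Let $e$ be the unit vector from $x$ toward its center, and call $e\cdot(z-x)/s$ the *height* of $z$. For large $n$, the nearby points of height at least $0.01$ lie in $\mathcal Z$. So nodes of height at least $1.02$ have radius $(1+o(1))s$. By induction on the length, every node on a walk of length $\ell_j$ to $x$ has height at most $\ell_j+0.03$.

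Let
$$O_j=B\big(x+(\ell_j+0.2)se,\ 0.1s\big).$$
It lies in $\mathcal Z\cap(B_j\setminus B_{j-1})$ for large $\ell$. No walk counted by $\sigma_j(x)$ visits $O_j$, and adding nodes can only shrink radii. Thus every walk counted in the second configuration is also counted in the first. It remains to find one walk that is lost.

Choose a node $u$ within $0.01s$ of $x+(\ell_j-0.5)se$. Its ball contains $O_j$ in both configurations. Its out-degree is $k$ in both, so it loses at least $C\log n$ out-neighbors. They are the nodes in a shell $s_u'\le|z-z_u|<s_u$, where both radii are $(1+o(1))s$.

The half-space $e\cdot(z-z_u)\le-0.999s$ contains a fixed positive fraction of the probability of this shell. If $C$ is large, regularity, applied first to the shell and then to this part of it, shows that the part contains a node $u'$.

This node is within $0.05s$ of $z_u-se$, and hence within $(\ell_j-1.4)s$ of $x$. Following nodes close to the segment, it reaches $x$ in $\ell_j-1$ steps. Prefixing the arc $u\to u'$ gives a walk that is present only in the first configuration. This proves (∗). ∎

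## Appendix D. Proof of Theorem 4.3

Let $\eta>0$ be small. By Appendix B, the network can compute $\hat a_u$ with $|\hat a_u/a_u-1|\le\eta$ for all $u$. For a small constant $c_5$, put
$$\tau=c_5\eta,\qquad\lambda=\tau/g,\qquad D=\operatorname{diag}\big(1/(1+\tau^2\hat a_u)\big).$$

**Lemma D.1.** *Let $S$ be a set of at least $ck$ nodes within distance $Cg$ of a point $x_0\in\mathcal Z$. For a suitable $T=O(1/(\eta g))$, the row vector $F=\sum_{t=0}^T\mathbf 1_S(DQ)^t$ satisfies, for large $n$,*
$$\max_v\big|-\lambda^{-1}\log F_v-|z_v-x_0|\big|\le C\eta.$$

*Proof.* Let $\Psi=\Psi_0\pm\eta b$, where $|\nabla\Psi_0|\le2$ and $|\nabla^2\Psi_0|\le C\eta/g$ on $B(z_u,\Lambda g)\cap\mathcal Z$. A step $\xi$ from $u$ changes $\Psi$ by $\nabla\Psi_0(z_u)\cdot\xi+O(\eta g)$. By Lemma A.1,
$$\frac{(Qe^{\lambda\Psi})_u}{e^{\lambda\Psi_u}}=1+\lambda(Q\Psi-\Psi)_u+\begin{cases}\tau^2a_u|\nabla\Psi_0(z_u)|^2+O(\eta\tau^2),&u\notin\Gamma,\\O(\tau^2),&u\in\Gamma.\end{cases}\tag{18}$$

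**Upper bound on $F_v$.** Let $e$ be a unit vector with $e\cdot(z_v-x_0)=|z_v-x_0|$. Choose a smooth $\chi$ on $[0,\infty)$, supported in $[0,\eta]$, with $-1\le\chi'\le0$ and $\chi'(0)=-1$. Set
$$\Psi_0(x)=(1-C_1\eta)\,e\cdot\big(x+\chi(\rho(x))\nu(x)\big),\qquad\Psi=\Psi_0-\eta b.$$
Then $\Psi=e\cdot x+O(\eta)$ and $|\nabla\Psi_0|\le(1-C_1\eta)(1+C\eta)$. Also $\partial_\nu\Psi_0=0$ on the boundary, so $Q\Psi_0-\Psi_0=O_\eta(g^2)$ at every node. Lemma A.1(iii) gives
$$\lambda(Q\Psi-\Psi)\le-c\eta\tau\mathbf 1_\Gamma+o(1).$$

The right side of (18) is therefore at most $1+\tau^2\hat a_u$. Off $\Gamma$ this holds for large $C_1$, and on $\Gamma$ it holds for small $c_5$. Thus $DQe^{\lambda\Psi}\le e^{\lambda\Psi}$, and
$$\sum_uF_ue^{\lambda\Psi_u}\le(T+1)\sum_{u\in S}e^{\lambda\Psi_u}.$$
From $F\le\mathbf 1_S+FQ$ we get $F_v\le C\mathbf 1_S(v)+(C/k)\sum_{u\to v}F_u$. Since $|S|\le Ck$, it follows that
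$$F_v\le C(T+1)\,e^{-\lambda(|z_v-x_0|-C\eta)}.$$
This is the required bound, because $\lambda^{-1}\log(C(T+1))\to0$.

**Lower bound on $F_v$.** Now set
$$\Psi_0(x)=-(1+C_1\eta)|x-z_v|,\qquad\Psi=\Psi_0+\eta b,\qquad B_*=B\big(z_v,\ g/(\eta\tau)\big).$$
Near a node $u\notin B_*$ we have $|\nabla^2\Psi_0|\le C\eta\tau/g$. If also $u\in\Gamma$, convexity gives $\nu(z_u)\cdot(z_v-z_u)\ge-\Lambda g$, so $\nu\cdot\nabla\Psi_0\ge-C\eta\tau$ at $z_u$. By Lemma A.1, outside $B_*$,
$$\lambda(Q\Psi-\Psi)\ge c\eta\tau\mathbf 1_\Gamma-C\eta\tau^2-o(1).$$
For large $C_1$ and small $c_5$, (18) then gives $DQe^{\lambda\Psi}\ge e^{\lambda\Psi}$ outside $B_*$.

Run the chain $Q$ from $u\in S$. Let $W_t$ be the product of the diagonal entries of $D$ at its first $t$ states, and let $t_*$ be the hitting time of $B_*$. The product of $W_t$ and $e^{\lambda\Psi}$ at the current state is a submartingale until $t_*$. Since $W_t\le e^{-c\tau^2t}$, stopping at $\min(t_*,T')$ gives
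$$e^{-\lambda(|z_v-x_0|+C\eta)}\le\frac{e^{\lambda\Psi_u}}{\max e^{\lambda\Psi}}\le\mathbb E_u[W_{t_*};\,t_*\le T']+e^{-c\tau^2T'}.$$
For $T'=\lceil C/(\tau g)\rceil$ with $C$ large, the last term is at most half of the left side.

By (2), from any node of $B_*$ the chain reaches $v$ in a fixed number $j=O_\eta(1)$ of further steps, with total weight at least $c_\eta/k$. Take $T=2T'$, which exceeds $T'+j$ for large $n$. Summing over the at least $ck$ nodes of $S$ gives
$$F_v\ge c_\eta\,e^{-\lambda(|z_v-x_0|+C\eta)}.$$
Since $\lambda^{-1}\log c_\eta\to0$, the proof is complete. ∎

**Proof of Theorem 4.3.** Call a nonempty set of nodes of diameter $O(g)$ in $\mathbb R^d$ a *landmark*. Its out-neighbors form a set $S$ as in Lemma D.1. The iteration $F\leftarrow\mathbf 1_S+FDQ$ therefore gives every node its distance from the landmark within $C\eta$, at constant width. Also, since the graph has diameter $O(1/g)$, that many max layers deliver to every node the maximum of a register over any flagged set.

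We use landmarks $U_0,\dots,U_d$ in turn. For the analysis, fix $u_i\in U_i$. Let $\hat r_i(v)$ be the estimated distance from $U_i$. For $i=1,\dots,d$, the network computes
$$H_i(v)=\hat r_0(v)^2-\sum_{j<i}\hat z_{v,j}^2,$$
$$\hat z_{v,i}=\frac{\frac12\big(\hat r_0(v)^2+\hat r_0(U_i)^2-\hat r_i(v)^2\big)-\sum_{j<i}\hat z_{v,j}\,\hat z_{U_i,j}}{\sqrt{H_i(U_i)}}.\tag{19}$$
Here a value at $U_i$ means the maximum over $U_i$, broadcast to all nodes.

Let $\mathcal A_i$ be the affine hull of $z_{u_0},\dots,z_{u_{i-1}}$. Suppose that, for some $h_0>0$,
$$\operatorname{dist}(z_{u_i},\mathcal A_i)\ge h_0\qquad(i=1,\dots,d).\tag{20}$$
Let $e_1,\dots,e_d$ be the Gram–Schmidt basis of the vectors $z_{u_i}-z_{u_0}$. With exact distances and $U_i=\{u_i\}$, formula (19) returns $e_i\cdot(z_v-z_{u_0})$. Its numerator is bounded and its denominator is at least $h_0$. By induction on $i$, for small $\eta$ and large $n$,
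$$H_i(v)=\operatorname{dist}(z_v,\mathcal A_i)^2+O_{h_0}(\eta),\qquad\hat z_{v,i}=e_i\cdot(z_v-z_{u_0})+O_{h_0}(\eta),\tag{21}$$
uniformly in $v$. The estimate for $H_i$ uses (20) only at indices smaller than $i$.

**(a)** Let $U_0$ consist of the nodes that maximize $\sigma(v)$ lexicographically. For $i\ge1$, let $U_i$ consist of the nodes that maximize $(H_i(v),\sigma(v))$ lexicographically. Each set is found by $O(d)$ broadcasts, one coordinate at a time. Its nodes share the same $\sigma$, so it is a landmark by Theorem 4.2.

Let $r_{\mathcal Z}$ be the inradius of $\mathcal Z$. For any proper affine subspace, some node is at distance at least $r_{\mathcal Z}-o(1)$ from it. The first estimate in (21) thus proves (20) inductively, with $h_0=r_{\mathcal Z}/2$. Take $\eta=c\varepsilon$.

**(b)** Let $U_i=\{v_{i+1}\}$. These $d+1$ points are almost surely affinely independent. So (20) holds with probability at least $1-\delta$ for some $h_0=h_0(\delta)$. Take $\eta=c_\delta\varepsilon$.

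In both cases a node stores its coordinates, one landmark's coordinates, a constant number of working registers and, in (a), the vector $\sigma$. The width is $O(d)$. The density estimate takes $O(g^{-1}\log(1/\eta))$ layers, the distances take $O(1/(\eta g))$, and the broadcasts take $O(1/g)$. This gives the stated depth.

**(c)** For each $\eta$, the density and distance estimates hold for all regular samples and admissible radii once $n$ exceeds a deterministic $n_0(\eta)$. Let $\eta_n\to0$ so slowly that eventually $n\ge n_0(\eta_n)$ and $C/(\eta_ng_n)\le L_n$. In both settings, (20) almost surely holds for large $n$ with an $h_0>0$ that does not depend on $n$. By (21), the error tends to zero. ∎

## Appendix E. Proof of Theorem 4.4

Choose a ball $B(x_0,5r)\subset\mathcal Z$. Let $\Phi(x)=2x_0-x$ on $B(x_0,2r)$, and $\Phi(x)=x$ elsewhere. This map preserves the uniform distribution. So the samples $Z=(z_v)$ and $Z'=(\Phi z_v)$ have the same law, jointly with the extra inputs, which we keep unchanged. Both samples are regular with probability $1-o(1)$.

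Put $\mathcal Y=B(x_0,r)\cup(\mathcal Z\setminus B(x_0,3r))$. If the depth is at most $r/(2\Lambda g)$, then for large $n$ the output at $v$ is determined by the nodes in $B(z_v,r)$, their extra inputs and their mutual distances. For $z_v\in\mathcal Y$, the map $\Phi$ sends this neighborhood isometrically onto the corresponding neighborhood in $Z'$. So $v$ has the same output for both samples.

Suppose that $d_G<\varepsilon_0$ for both samples. For either one, the pairwise distances of the outputs differ from the true distances by less than $2\sqrt{\varepsilon_0}$ in root mean square. Hence
$$\frac1{n^2}\sum_{z_u,z_v\in\mathcal Y}\big(|z_u-z_v|-|\Phi z_u-\Phi z_v|\big)^2<16\varepsilon_0.$$
By the law of large numbers, the left side converges in probability to a constant $c_6$. It is positive because of the pairs with one point in each part of $\mathcal Y$.

With $\varepsilon_0=c_6/32$, the two success events therefore intersect with probability $o(1)$. They have equal probabilities, so each has probability at most $1/2+o(1)$. ∎

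## Appendix F. Technical Remarks

**Remark (Choice of Identifiers).** Theorem 4.3(b) uses the marked nodes only through (20). If they are redrawn uniformly for each $n$, the error bound holds at each $n$ with probability at least $1-\delta-o(1)$.

**Remark (Model-Dependent Weights).** The network depends on the model only through $g_n$ and finitely many scalars. Some dependence is unavoidable, because multiplying all features and radii by a common factor leaves the graph unchanged.

**Limitation (Degree and Adversarial Radii).** We retain the condition $ng_n^{d+2}/\log n\to\infty$ of [12, 21]. We do not know whether the $d+1$ identifiers can be removed for adversarial radii.

**Limitation (Rates and Training).** The depth is optimal in $g_n$, but we do not claim that its dependence on $\varepsilon$ is optimal. The sample size $n_0(\eta)$ is not explicit. Like the original theorem, ours concerns expressive power in exact arithmetic. We do not study training, and we report no experiments.
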